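# A SHORT PROOF OF THE LEARNING RATE FOR ONLINE LUM CLASSIFICATION WITH VARYING THRESHOLDS AND NON-IDENTICAL SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang obtained a learning rate for online kernel classification with the Large-margin Unified Machine (LUM) loss when the threshold, the regularization parameter and the sampling distribution all change at every step. In this paper, we give a short and self-contained proof of that theorem. We apply one descent inequality to the regularized risk, shifted so that decreasing the threshold and the regularization parameter cannot increase it. No regularizing function, drift error or a priori growth estimate for the iterates is needed. The proof also gives a learning rate at least as fast as the original one, on a larger range of parameters.

**Keywords:** online classification; LUM loss; non-identical sampling; descent inequality; reproducing kernel Hilbert spaces

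**2010 MR Subject Classification:** 62J99; 68Q32

## 1 Introduction

Some classifiers estimate the class conditional probability, while others aim only at the decision boundary. Liu, Zhang and Wu [1] connected the two kinds by the family of Large-margin Unified Machines. We use the members of this family with shape parameter $a=1$.

**Definition 1.1** For $0\le c<\infty$, the LUM loss with threshold parameter $c$ is

$$V^c(u)=\begin{cases}1-u & \text{if } u\le \frac{c}{1+c},\\[2pt] \dfrac{1}{(1+c)\,((1+c)u+1-c)} & \text{if } u>\frac{c}{1+c}.\end{cases}$$

Wang [2, Theorem 2.13] proved a learning rate for the regularized online algorithm in which $c$ decreases to $0$ and the samples have non-identical distributions. That proof, the only one we know, follows the approach of [3–5]. It estimates the distance from the iterate to the minimizer of the current regularized risk. This minimizer moves, so the proof needs one perturbation theorem for the threshold and another for the regularization parameter. The two drift errors are absorbed by weighted Young inequalities, the recursion is expanded into sums of products, and a three-term error decomposition converts the distance into a risk.

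We estimate the risk directly. Our starting point is that $V^c+c$ is nondecreasing in $c$. The penalty is also nondecreasing in the regularization parameter. Hence, once $c$ is added to the regularized risk, both parameter updates can only lower it, and no drift error arises. The change of distribution is a bias in the gradient, which the regularized risk itself controls.

The tools come from stochastic optimization. Combining a descent inequality with Polyak's inequality [6] is standard, see [7], and our treatment of the bias follows Ajalloeian and Stich [8]. Ying and Zhou [9] used a recursion for the risk, solved by induction, in unregularized online kernel classification. The work closest in method is that of Kassing, Weissmann and Döring [10], who study decaying regularization through the regularized optimality gap. They treat a fixed objective which has a minimizer, with unbiased gradients; none of these three properties is assumed here. Comparing losses through a maximum formula is an idea from Nesterov's smoothing [11], used with a decreasing parameter in [12]. Our contribution is the monotone shifted LUM risk and the resulting proof of Wang's theorem. All of these references are given for credit, and the proof does not rely on any of them.

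Section 2 states the assumptions and results. Section 3 proves four elementary estimates, and Section 4 combines them. Section 5 concludes. The Appendix contains a calculation used only to compare the rates.

## 2 Backgrounds and Main Results

The setting is that of [2]. Let $(X,d)$ be a separable metric space, $Y=\{-1,1\}$ and $Z=X\times Y$. Let $\rho$ be a Borel probability measure on $Z$ with marginal $\rho_X$ and conditional distributions $\rho_x$. With the regression function $f_\rho(x)=\int_Y y\,d\rho_x$, we have $\rho_x(y)=(1+yf_\rho(x))/2$.

### 2.1 Sampling with Non-identical Distributions

The samples $z_t=(x_t,y_t)$ are independent. The law $\rho^{(t)}$ of $z_t$ has marginal $\rho_X^{(t)}$ and the same conditional distributions $\rho_x$.

Fix $0\le s\le\frac12$. The Hölder space $C^s(X)$ consists of the continuous functions $g$ with

$$\|g\|_{C^s}=\|g\|_\infty+|g|_{C^s}<\infty,\qquad |g|_{C^s}=\sup_{x\ne x'}\frac{|g(x)-g(x')|}{d(x,x')^s}.$$

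Since $|gh|_{C^s}\le\|g\|_\infty|h|_{C^s}+|g|_{C^s}\|h\|_\infty$, we have $\|gh\|_{C^s}\le\|g\|_{C^s}\|h\|_{C^s}$.

**Definition 2.2** The marginals converge polynomially to $\rho_X$ if, for some $C,b>0$,

$$\Big|\int_X g\,d(\rho_X^{(t)}-\rho_X)\Big|\le Ct^{-b}\|g\|_{C^s},\qquad g\in C^s(X),\ t\in\mathbb N. \tag{2.1}$$

### 2.2 The Reproducing Kernel Hilbert Space

Let $K\in C^{2s}(X\times X)$ be a Mercer kernel and $\mathcal H_K$ its reproducing kernel Hilbert space. Thus $h(x)=\langle h,K_x\rangle_K$ for $h\in\mathcal H_K$, where $K_x=K(x,\cdot)$. We have $\|K_x\|_K^2\le\|K\|_\infty$ and

$$\|K_x-K_{x'}\|_K^2=K(x,x)-2K(x,x')+K(x',x')\le2|K|_{C^{2s}}\,d(x,x')^{2s}.$$

With $\kappa=\|K\|_\infty^{1/2}+(2|K|_{C^{2s}})^{1/2}$, the Cauchy–Schwarz inequality therefore gives

$$\|K_x\|_K\le\kappa,\qquad \|h\|_{C^s}\le\kappa\|h\|_K. \tag{2.2}$$

### 2.3 Some Conventions

We put $\operatorname{sgn}(0)=1$. A classifier $\mathcal C$ has misclassification error $\mathcal R(\mathcal C)=\rho\{y\ne\mathcal C(x)\}$, and the Bayes rule is $f_{\rm bayes}=\operatorname{sgn}(f_\rho)$. Write

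$$\varepsilon^c(f)=\int_ZV^c(yf(x))\,d\rho,\qquad \varepsilon^*=\inf_{f\text{ measurable}}\varepsilon^0(f).$$

In [2], $\varepsilon^*$ appears as the risk $\varepsilon^{c_0}(f_\rho^{c_0})$ of the pointwise minimizer. The approximation assumption is that, for some $0\le\beta\le1$ and $\mathcal D_0\ge0$,

$$\inf_{f\in\mathcal H_K}\Big\{\varepsilon^0(f)-\varepsilon^*+\frac\lambda2\|f\|_K^2\Big\}\le\mathcal D_0\lambda^\beta,\qquad\lambda>0. \tag{2.3}$$

### 2.4 Online Learning Algorithm for Classification

**Definition 2.3** Let $\lambda_t=\lambda_1t^{-\gamma}$, $\eta_t=\eta_1t^{-\alpha}$ and $c_t=c_1t^{-\theta}$, with arbitrary $\lambda_1,\eta_1,c_1>0$. The algorithm starts from $f_1=0$ and sets

$$f_{t+1}=f_t-\eta_tG_t(f_t,z_t),\qquad G_t(f,z)=y\,(V^{c_t})'(yf(x))K_x+\lambda_tf, \tag{2.4}$$

where $z=(x,y)$.

### 2.5 The Main Results

**Theorem 2.4** Let $f_\rho\in C^s(X)$ and $K\in C^{2s}(X\times X)$ for some $0\le s\le\frac12$, and assume (2.1) and (2.3). If

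$$0<\gamma<b,\qquad\gamma<\alpha<1-\gamma,\qquad\theta>0, \tag{2.5}$$

then there is a constant $C^*$ such that, for all $T\ge1$,

$$\mathbb E\big(\mathcal R(\operatorname{sgn}(f_{T+1}))-\mathcal R(f_{\rm bayes})\big)\le C^*T^{-\omega},\qquad\omega=\tfrac12\min\{\beta\gamma,\ \theta,\ \alpha-\gamma\}. \tag{2.6}$$

We prove this in Section 4. It contains the main theorem of [2] in full.

**Corollary 2.5** ([2, Theorem 2.13]) In Theorem 2.4, replace (2.5) by

$$0<\gamma<\tfrac b2,\qquad(5-\beta)\gamma<2,\qquad\max\big\{\gamma,\tfrac{\gamma(\beta-3)}2\big\}<\alpha<1+\tfrac{\gamma(\beta-3)}2,\qquad\theta>\max\{\beta\gamma,\alpha+2\gamma-1\}.$$

Then the expected excess misclassification error is at most $C^*T^{-\omega^*}$, where

$$\omega^*=\min\Big\{\frac{\gamma\beta}2,\ \frac{\theta-\gamma}2,\ \frac12-\frac{\gamma(3-\beta)}4-\frac\alpha2,\ \frac{1-2\gamma+\theta-\alpha}2,\ \frac{\alpha-\gamma}4,\ \frac{b-2\gamma}4\Big\}.$$

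**Proof** Since $0\le\beta\le1$, these conditions imply (2.5). Since $\theta>\beta\gamma$ and $\alpha>\gamma$, we have $\omega=\min\{\frac{\beta\gamma}2,\frac{\alpha-\gamma}2\}\ge\omega^*$. ∎

The best available exponent also improves. Suppose $\beta>0$ and $b\ge\frac1{2+\beta}$. Take $\alpha=(1+\beta)\gamma$, $\theta\ge\beta\gamma$ and $\gamma$ slightly below $\frac1{2+\beta}$. Then $\omega$ is arbitrarily close to $\frac\beta{4+2\beta}$, whereas $\omega^*$ never exceeds $\frac\beta{5+5\beta}$ (see the Appendix). For $\beta=1$, these values are $\frac16$ and $\frac1{10}$.

## 3 Key Analysis and Conclusions

From now on, the assumptions of Theorem 2.4 are in force. We begin with the comparison theorem for $V^0$. Up to the constant it is in [13], and the pointwise method of proof goes back to [14].

**Theorem 3.6** For every $f\in\mathcal H_K$,

$$\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_{\rm bayes})\le2\sqrt{\varepsilon^0(f)-\varepsilon^*}.$$

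**Proof** The identity $\frac1{1+u}=1-u+\frac{u^2}{1+u}$ for $u>0$ shows that $1-u\le V^0(u)\le1-u+u^2$ on $\mathbb R$. Let $S=\{x:\operatorname{sgn}(f(x))\ne f_{\rm bayes}(x)\}$. For $x\in S$ we have $f(x)f_\rho(x)\le0$, so

$$\int_YV^0(yf(x))\,d\rho_x\ge1,\qquad\text{while}\qquad\int_YV^0\Big(\frac{yf_\rho(x)}2\Big)d\rho_x\le1-\frac{f_\rho(x)^2}4.$$

Thus replacing $f$ by $f_\rho/2$ on $S$ lowers $\varepsilon^0$ by at least $\frac14\int_Sf_\rho^2\,d\rho_X$. Consequently,

$$\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_{\rm bayes})=\int_S|f_\rho|\,d\rho_X\le\Big(\int_Sf_\rho^2\,d\rho_X\Big)^{1/2}\le2\sqrt{\varepsilon^0(f)-\varepsilon^*}.\qquad∎$$

The next lemma contains all that we need about the varying loss.

**Lemma 3.7** The derivative $(V^c)'$ is nondecreasing, bounded by $1$ in absolute value, and Lipschitz with constant $2(1+c)$. Moreover,

$$0\le V^{c'}(u)-V^c(u)\le c-c',\qquad0\le c'\le c,\ u\in\mathbb R. \tag{3.1}$$

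**Proof** Put $w=(1+c)u+1-c$. Then $(V^c)'(u)=-(\max\{1,w\})^{-2}$, which gives the first sentence. Next,

$$V^c(u)=\max_{0\le r\le1}\frac{2r-wr^2}{1+c}=\max_{0\le r\le1}\Big\{r^2(1-u)+\frac{2r(1-r)}{1+c}\Big\},$$

the maximum being attained at $r=1/\max\{1,w\}$. Replacing $c$ by $c'$ raises the expression in braces by $\frac{2r(1-r)(c-c')}{(1+c)(1+c')}$, which lies in $[0,c-c']$ for every $r\in[0,1]$. ∎

Now define the shifted regularized risk and its infimum by

$$F_t(f)=\varepsilon^{c_t}(f)+c_t-\varepsilon^*+\frac{\lambda_t}2\big(1+\|f\|_K^2\big),\qquad m_t=\inf_{f\in\mathcal H_K}F_t(f).$$

By (3.1), $\varepsilon^c+c$ is nondecreasing in $c$. Since $c_t$ and $\lambda_t$ decrease, and $\varepsilon^0\ge\varepsilon^*$, we get

$$F_{t+1}(f)\le F_t(f),\qquad\varepsilon^0(f)-\varepsilon^*\le F_t(f),\qquad1+\|f\|_K^2\le\frac{2F_t(f)}{\lambda_t}. \tag{3.2}$$

Also $\varepsilon^{c_t}\le\varepsilon^0$ by (3.1), so (2.3) gives

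$$m_t\le\mathcal D_0\lambda_t^\beta+c_t+\frac{\lambda_t}2. \tag{3.3}$$

Put $\ell=2(1+c_1)$ and $L=\ell\kappa^2+\lambda_1$, and write $\nabla F_t(f)=\int_ZG_t(f,z)\,d\rho$. The next lemma gives the usual descent inequality and Polyak's inequality for $F_t$.

**Lemma 3.8** For all $f,h\in\mathcal H_K$,

$$F_t(f+h)\le F_t(f)+\langle\nabla F_t(f),h\rangle_K+\frac L2\|h\|_K^2, \tag{3.4}$$

$$\frac12\|\nabla F_t(f)\|_K^2\ge\lambda_t\big(F_t(f)-m_t\big). \tag{3.5}$$

**Proof** By Lemma 3.7, $0\le V^{c_t}(u+v)-V^{c_t}(u)-(V^{c_t})'(u)v\le\frac\ell2v^2$. Take $u=yf(x)$ and $v=yh(x)$, integrate with respect to $\rho$, and add the expansion of the penalty. Using (2.2), we obtain

$$\frac{\lambda_t}2\|h\|_K^2\le F_t(f+h)-F_t(f)-\langle\nabla F_t(f),h\rangle_K\le\frac L2\|h\|_K^2.$$

The right inequality is (3.4). Completing the square in the left one gives $F_t(f+h)\ge F_t(f)-\|\nabla F_t(f)\|_K^2/(2\lambda_t)$. Taking the infimum over $h$ proves (3.5). ∎

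Finally, we bound the bias caused by non-identical sampling. The use of Hölder duality comes from [4, 15]; here it is applied to the gradient of the loss.

**Lemma 3.9** Let $e_t(f)=\int_ZG_t(f,z)\,d(\rho^{(t)}-\rho)$. There is a constant $B$ such that

$$\|e_t(f)\|_K^2\le Bt^{-2b}\big(1+\|f\|_K^2\big),\qquad f\in\mathcal H_K,\ t\in\mathbb N.$$

**Proof** Let $\|h\|_K\le1$. The term $\lambda_tf$ cancels in $e_t(f)$, and $y\rho_x(y)=(y+f_\rho(x))/2$. Hence

$$\langle e_t(f),h\rangle_K=\sum_{y=\pm1}\int_X\frac{y+f_\rho(x)}2\cdot(V^{c_t})'(yf(x))\cdot h(x)\,d(\rho_X^{(t)}-\rho_X).$$

By Lemma 3.7 and (2.2), the three factors have $C^s$ norms at most $\frac12(1+\|f_\rho\|_{C^s})$, $1+\ell\kappa\|f\|_K$ and $\kappa$, respectively. Applying (2.1) and taking the supremum over $h$ gives

$$\|e_t(f)\|_K\le C\kappa\,(1+\|f_\rho\|_{C^s})(1+\ell\kappa\|f\|_K)\,t^{-b}.$$

By the Cauchy–Schwarz inequality, we may take $B=C^2\kappa^2(1+\|f_\rho\|_{C^s})^2(1+\ell^2\kappa^2)$. ∎

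## 4 The Proof of the Main Result

We now prove Theorem 2.4, starting with one step of the algorithm.

Fix $z_1,\dots,z_{t-1}$, and abbreviate $F=F_t(f_t)$, $g=\nabla F_t(f_t)$, $e=e_t(f_t)$ and $G=G_t(f_t,z_t)$. By independence, $\mathbb E_{z_t}G=g+e$. From $F_{t+1}\le F_t$ and (3.4) with $h=-\eta_tG$, we get

$$\begin{aligned}\mathbb E_{z_t}F_{t+1}(f_{t+1})&\le F-\eta_t\langle g,g+e\rangle_K+\frac{L\eta_t^2}2\,\mathbb E_{z_t}\|G\|_K^2\\&\le F-\frac{\eta_t}2\|g\|_K^2+\frac{\eta_t}2\|e\|_K^2+\frac{L\eta_t^2}2\,\mathbb E_{z_t}\|G\|_K^2.\end{aligned}$$

We estimate the three norms by (3.5), Lemma 3.9 and $\|G\|_K\le\kappa+\lambda_t\|f_t\|_K$, respectively. With the last inequality of (3.2), these give

$$\frac12\|g\|_K^2\ge\lambda_t(F-m_t),\qquad\frac12\|e\|_K^2\le\frac{Bt^{-2b}}{\lambda_t}F,\qquad\frac12\|G\|_K^2\le\kappa^2+2\lambda_tF.$$

Let $a_t=\mathbb EF_t(f_t)\ge0$. Substituting and taking expectations, we obtain

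$$a_{t+1}\le\big(1-(1-\delta_t)\eta_t\lambda_t\big)a_t+\eta_t\lambda_t\Big(m_t+L\kappa^2\frac{\eta_t}{\lambda_t}\Big),\qquad\delta_t=\frac{Bt^{-2b}}{\lambda_t^2}+2L\eta_t. \tag{4.1}$$

In particular, every $a_t$ is finite, by induction from $a_1=F_1(0)$. By (3.3) and $\beta\le1$,

$$m_t+L\kappa^2\frac{\eta_t}{\lambda_t}\le Mt^{-2\omega},\qquad M=\mathcal D_0\lambda_1^\beta+c_1+\frac{\lambda_1}2+\frac{L\kappa^2\eta_1}{\lambda_1}.$$

We solve (4.1) by induction, in the manner of Chung's lemma [16]. Condition (2.5) gives $\delta_t\to0$, $\eta_t\lambda_t\to0$ and $t\eta_t\lambda_t\to\infty$. So there is $t_0$ such that

$$\delta_t\le\frac12,\qquad\frac{8\omega}t\le\eta_t\lambda_t\le2\qquad\text{for all }t\ge t_0.$$

Choose $A\ge4M$ so large that $a_t\le At^{-2\omega}$ for all $t\le t_0$. If this bound holds for some $t\ge t_0$, then (4.1) gives

$$a_{t+1}\le At^{-2\omega}\Big(1-\frac{\eta_t\lambda_t}2+\frac{\eta_t\lambda_t}4\Big)\le At^{-2\omega}\Big(1-\frac{2\omega}t\Big)\le A(t+1)^{-2\omega},$$

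where the last step uses the convexity of $t\mapsto t^{-2\omega}$. Hence $a_t\le At^{-2\omega}$ for every $t$.

Finally, Theorem 3.6, the second inequality of (3.2) and Jensen's inequality yield

$$\mathbb E\big(\mathcal R(\operatorname{sgn}(f_{T+1}))-\mathcal R(f_{\rm bayes})\big)\le2\sqrt{a_{T+1}}\le2\sqrt A\,T^{-\omega}.$$

This is (2.6) with $C^*=2\sqrt A$. ∎

## 5 Conclusions

The learning rate of online LUM classification follows from one recursion for the shifted regularized risk. The inequality $F_{t+1}\le F_t$ replaces both perturbation results used in [2] (Lemma 3.17 and Theorem 3.20 there). The same quantity $F_t$ controls the norm of the iterate, the sampling bias and the misclassification error.

Working with the risk also avoids the square root lost in passing from a squared distance to a risk. For $\beta=1$ and $\theta\ge\gamma$, our bound on the expected excess LUM risk is $O(T^{-\min\{\gamma,\alpha-\gamma\}})$. This is the order obtained in [10, Theorem 2.3] for a fixed objective and unbiased gradients. We do not claim that it is optimal.

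## Appendix

We verify the bound $\omega^*\le\frac\beta{5+5\beta}$ for $\beta>0$, quoted in Section 2.5. The first and fifth entries of $\omega^*$ give $\gamma\ge2\omega^*/\beta$ and $\alpha\ge\gamma+4\omega^*$. The third entry then gives

$$2\ge4\omega^*+(3-\beta)\gamma+2\alpha\ge12\omega^*+(5-\beta)\gamma\ge\frac{10(1+\beta)}\beta\,\omega^*,$$

which is the stated bound.
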